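\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\vartheta}
\newcommand{\dst}{\rightsquigarrow}

\begin{document}
\title{Anomalous rates in minimax asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Rates of convergence of optimization estimators are usually read off from the growth of the population criterion and the modulus of continuity of the sampling noise. We show that for minimax estimators this information does not determine the rate. We study minimax regret over threshold rules with several outcomes, in a regression model with bounded errors and smooth, strictly decreasing regression functions. The rates turn out to be governed by the exit exponent of Brownian motion from a cone. For two outcomes with constant error correlation $\rho\in(-1,1/2)$, the optimal value converges at the exact rate $N^{-1/2-\pi/(6\arccos\rho)}$ and has a Weibull limit. For $\rho\in(1/2,1)$, under a support condition, it equals the population value with probability tending to one. We also obtain limit laws for optimal solutions, and we transfer the limit laws to Lipschitz, piecewise polynomial integrands. Every real number in $(0,1/3)$ is the exact rate exponent of the solution of such a problem. The exponent can be varied continuously, and made transcendental, without changing the integrand or the population criterion.

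\bigskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62F12; secondary 90C47, 60G70.
\end{abstract}

\section{Introduction}

Many estimators in stochastic programming, econometrics and machine learning are defined by a minimization followed by a maximization. Their common form is the pair of problems
\begin{equation}\label{problems}
\min_{\gamma\in\Gamma}\sup_{\xi\in\Xi}f(\gamma,\xi)
\qquad\text{and}\qquad
\min_{\gamma\in\Gamma}\sup_{\xi\in\Xi}\hat f_N(\gamma,\xi).
\end{equation}
Here $\Gamma$ and $\Xi$ are compact, $f(\gamma,\xi):=\E[F(X,\gamma,\xi)]$, and $\hat f_N$ is the average of $F(X_j,\cdot,\cdot)$ over an IID sample $X_1,\dots,X_N$. Write $\vv^*$ and $\hat\vv_N$ for the two optimal values, $\Gamma^*$ for the set of population solutions, and $\hat\gamma_N$ for a sample solution. The basic questions are how fast $\hat\vv_N$ and $\hat\gamma_N$ converge and what their limit laws are.

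Previous work on these questions concerns the scale $N^{-1/2}$. \citet{sha08} treats the optimal value of convex-concave problems, and \citet{biau} and \citet{meitz} treat generative adversarial networks. \citet{MS} use sensitivity analysis to study the optimal value when $F$ is Lipschitz, and the optimal solutions when $F$ is twice differentiable and second-order conditions hold. This leaves out nonsmooth problems in which $N^{-1/2}$ is the wrong scale.

For minimization problems there is a standard way to find the right scale. One balances the growth of $f$ against the modulus of continuity of $\hat f_N-f$ (\citealp{KP}; \citealp[Theorem 3.2.5]{VW}). In the usual examples, built from polynomials, positive parts and indicators, this gives rational exponents such as $1/2$ and $1/3$. See \citet{NWG} for recent rates without smoothness, and \citet{YY} for general rates inherited from the geometry of the population problem. It is natural to expect a similar calculus for \eqref{problems}.

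We show that no such calculus can give the exact rates of minimax estimators, and we identify the missing quantity for a natural class of problems. Let $X=(U,Y)$ consist of a scalar covariate and $k\ge2$ outcomes, and let
\begin{equation}\label{F}
F(X,\gamma,\xi):=(Y_i-b_i)\bigl(1\{U\le s\}-1\{U\le t\}\bigr),
\qquad \gamma=(t,b),\quad \xi=(s,i).
\end{equation}
This is the welfare criterion of treatment choice (cf.\ \citealp{KT}). The inner maximum is the largest regret, over the $k$ outcomes, of treating those with $U\le t$ at unit costs $b$. The outer player seeks a threshold and costs with the least regret. We assume that $Y$ follows a regression model with bounded errors and regression functions with negative derivatives (Assumption \ref{ass}). The population problem is then well behaved. Its solutions form a curve, the criterion grows quadratically away from the curve, and at each solution there are $k$ inner maximizers, all nondegenerate.

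Section \ref{sec-value} treats the optimal value. For two outcomes with constant error correlation $\rho<1/2$, Theorem \ref{th-value} shows that
\begin{equation}\label{headline}
N^{\frac12+\frac{\pi}{6\arccos\rho}}\,(\hat\vv_N-\vv^*)
\end{equation}
has a Weibull limit. For $\rho>1/2$, if the errors can be both positive and can be both negative, then $\hat\vv_N=\vv^*$ with probability tending to one. The theorem covers any $k\ge2$ and covariances that vary with $U$. The exponent is then given by the principal Dirichlet eigenvalue of a spherical simplex.

Section \ref{sec-sol} treats the optimal solutions, first for \eqref{F} and then after a fixed penalty has made the population solution unique. It also transfers the limit laws to piecewise polynomial integrands that satisfy the Lipschitz assumption of \citet{MS}. Corollary \ref{cor} gives one such integrand, with a unique population solution $\gamma^*$, and a family of distributions $P_\rho$, $-1<\rho<1$, for which
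\begin{equation}\label{headline2}
N^{\alpha(\rho)}(\hat\gamma_N-\gamma^*),
\qquad
\alpha(\rho):=\frac{\pi+3\arccos\rho}{3\pi+15\arccos\rho},
\end{equation}
has a nondegenerate limit. The function $f$ is the same for all $\rho$. The distributions $P_\rho$ have bounded densities with respect to one another, so their $L^2$ metrics agree up to constants. Any rate bound that uses only this information is therefore the same for all $\rho$, while the true exponents are all different. The exponents in \eqref{headline} and \eqref{headline2} are transcendental for every rational $\rho$ in their ranges other than $0$ and $\pm1/2$.

Informally, the mechanism is as follows. The sample regret is typically of order $N^{-2/3}$, and it is nearly independent across $N^{1/3}$ windows of thresholds. The outer player searches these windows for a point at which $k$ correlated Brownian motions all come within $\delta$ of a local maximum. On each side of such a point the path must stay in a cone, which has probability of order $\delta^{\lambda}$ for an exponent $\lambda>1$. A window contains about $\delta^{-2}$ distinct candidates. The best attainable $\delta$ thus solves $N^{1/3}\delta^{2\lambda-2}\approx1$.

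The closest probabilistic work is of two kinds. For one outcome, the regret minimized over $b$ is the distance between a cumulative sum and its least concave majorant. Its size, its limit process and its integral norms are studied by \citet{KW}, \citet{KL} and \citet{DT}; see also \citet{gro}. We need the joint lower extremes of several such processes. The exponent $\lambda$ comes from \citet{spitzer}, \citet{deblassie} and \citet{BS}, and the points sought by the outer player are approximate versions of the cone points of \citet{burdzy} and \citet{evans}. We count them by adapting the double sum method of \citet{pickands}. We do not know of an earlier appearance of these exponents in the convergence rate of a minimax estimator.

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $\dst$ is convergence in distribution. Inequalities between vectors hold coordinatewise. A scalar that is added to or compared with a vector stands for that multiple of $\one=(1,\dots,1)^\top$. Positive constants $c,C$ may change from line to line.

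\section{Asymptotics of the optimal value}\label{sec-value}

The following assumption is in force in the rest of the paper.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] $U$ takes values in $[0,1]$ and has a continuous positive density $g$ there.
\item[(ii)] $Y=m(U)+A(U)\varepsilon\in\R^k$ with $k\ge2$. The vector $\varepsilon$ is bounded, is independent of $U$, and has mean zero and identity covariance matrix.
\item[(iii)] On $[0,1]$, the function $m$ is continuously differentiable with $m'<0$, and the $k\times k$ matrix function $A$ is Lipschitz and everywhere invertible.
\end{enumerate}
\end{assumption}

Fix $K$ with $|Y|\le K$ almost surely, and a nondegenerate compact interval $\T\subset(0,1)$. We consider \eqref{problems} with the integrand \eqref{F} and
\[
\Gamma:=\T\times[-K,K]^k,\qquad \Xi:=[0,1]\times\{1,\dots,k\}.
\]
Then $f(\gamma,\xi)=\int_t^s(m_i(u)-b_i)g(u)\,du$. Taking $s-t$ to be a small multiple of $m_i(t)-b_i$ shows that $\sup_\xi f(\gamma,\xi)\ge c|b-m(t)|^2$. If $b=m(t)$, the supremum is zero and is attained only at $s=t$. Hence
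\[
\vv^*=0,\qquad \Gamma^*=\{(t,m(t)):t\in\T\}.
\]

For a positive definite matrix $\Sigma$, let $\mu_1<\mu_2\le\cdots$ be the Dirichlet eigenvalues of the spherical Laplacian on the intersection of the unit sphere with the cone $\Sigma^{-1/2}(0,\infty)^k$. Define $\lambda=\lambda(\Sigma)>0$ and $\kappa=\kappa(\Sigma)$ by
\[
\lambda(\lambda+k-2)=\mu_1,\qquad \kappa:=2\lambda-2 .
\]
The domain is strictly smaller than a hemisphere, so $\lambda>1$ and $\kappa>0$. The domains for different $\Sigma$ are related by diffeomorphisms of the sphere that depend smoothly on $\Sigma$. By the min-max principle, each $\mu_j$ is therefore locally Lipschitz in $\Sigma$. Since $\mu_1$ is simple, the positive normalized first eigenfunction depends continuously on $\Sigma$ in $L^2$, and hence locally uniformly by interior estimates.

Put $\Sigma(t):=A(t)A(t)^\top$ and $\kappa(t):=\kappa(\Sigma(t))$. The function $\kappa(t)$ is Lipschitz. If $k=2$ and the correlation is $\rho$, the cone is a wedge of angle $\pi-\arccos\rho$, and
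\begin{equation}\label{kappa2}
\lambda=\frac{\pi}{\pi-\arccos\rho},\qquad \kappa=\frac{2\arccos\rho}{\pi-\arccos\rho}.
\end{equation}

Sections \ref{sec-orthant} and \ref{sec-contact} analyze a Brownian version of the problem. Section \ref{sec-approx} relates it to the sample problem, and Section \ref{sec-asym} gives the asymptotics.

\subsection{Brownian motion in an orthant}\label{sec-orthant}

Let $W$ be a two-sided Brownian motion in $\R^k$ with covariance matrix $\Sigma$ and $W(0)=0$. Constants are uniform over compact sets of positive definite $\Sigma$. Let $q_\Sigma(x,\cdot)$ be the density of $W(1)$ on the event $\{W(s)<x\text{ for }0\le s\le1\}$.

\begin{lemma}\label{lem-cone}
For all $x$ and $v$ we have $q_\Sigma(x,v)\le C|x|^\lambda e^{-c|v|^2}$. If $\delta\downarrow0$, $\Sigma_\delta\to\Sigma$ and $x_\delta\to x$, and no coordinate of $x$ or $v$ is zero, then
\[
\delta^{-\lambda(\Sigma_\delta)}q_{\Sigma_\delta}(\delta x_\delta,v)\to u(x)\phi(v).
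\]
The functions $u,\phi\ge0$ are continuous on $\R^k$ and depend only on $\Sigma$. The function $u$ is positively homogeneous of degree $\lambda$ and positive on $\{x>0\}$, and $\phi$ is positive on $\{v<0\}$.
\end{lemma}

\begin{proof}
The density vanishes unless $x>0$ and $v<x$. In that case put $x'=\Sigma^{-1/2}x$, $y'=\Sigma^{-1/2}(x-v)$ and $z=\|x'\|\|y'\|$. Let $e_j$ be the orthonormal eigenfunctions, and let $\nu_j=(\mu_j+(k/2-1)^2)^{1/2}$, so that $\lambda=\nu_1+1-k/2$. The formula for the heat kernel of a cone \citep[Lemma 1]{BS} reads
\[
q_\Sigma(x,v)=\frac{e^{-(\|x'\|^2+\|y'\|^2)/2}}{(\det\Sigma)^{1/2}}\,z^{1-k/2}
\sum_{j\ge1}I_{\nu_j}(z)\,e_j\Bigl(\frac{x'}{\|x'\|}\Bigr)e_j\Bigl(\frac{y'}{\|y'\|}\Bigr).
\]
Comparison with the heat kernel and the eigenvalues of the whole sphere gives $e_j^2\le C\nu_j^{k-1}$ and $\#\{j:\nu_j\le r\}\le Cr^{k-1}$. The Bessel function $I_\nu(z)$ equals $(z/2)^\nu/\nu!$ times a factor in $[1,e^z]$. It follows that the terms of the series with $j\ge2$ have absolute sum at most $Cz^{\nu_2}e^{2z}$.

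This proves the bound when $\|x'\|\le1$. For larger $x$, bound $q_\Sigma$ by the density of $W(1)$. The gap $\nu_2-\nu_1$ is locally bounded away from zero, so the first term determines the limit. It gives $u(x)=\|x'\|^\lambda e_1(x'/\|x'\|)$, extended by zero outside the orthant, and $\phi(v)=c\,u(-v)\exp(-v^\top\Sigma^{-1}v/2)$.
\end{proof}

\begin{lemma}\label{lem-leg}
For every $D>0$ there is a $C$ such that, for all $y,T>0$ and $0\le\beta\le DT^{-1/2}$,
\[
\E\Bigl[\exp\Bigl(DT^{-1/2}\max_{0\le s\le T}|W(s)|\Bigr);\ W(s)<y+\beta s\text{ for }0\le s\le T\Bigr]\le C(y/\sqrt T)^\lambda .
\]
\end{lemma}

\begin{proof}
By scaling we may take $T=1$. By the Cameron--Martin formula we may take $\beta=0$, at the cost of increasing $D$. For $j\ge0$, let $O_j$ be $2^j$ times the maximum of $|W(s)-W(4^{-j-1})|$ over $[4^{-j-1},4^{-j}]$. These variables have a common law with Gaussian tails, and
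\[
\max_{[0,1]}|W|\le\sum_j2^{-j}O_j\le4\sup_j2^{-j/2}O_j .
\]
The exponential in the statement is thus at most $e^{4D}+\sum_je^{4DO_j}1\{O_j>2^{j/2}\}$. By Lemma \ref{lem-cone}, the constant term contributes at most $Cy^\lambda$. The variable $O_j$ is independent of the event that $W<y$ on $[0,4^{-j-1}]$, which has probability at most $C(2^jy)^\lambda$. The remaining terms therefore contribute at most $Cy^\lambda\sum_j2^{j\lambda}\E[e^{4DO_0};O_0>2^{j/2}]$, and this series converges.
\end{proof}

\subsection{Lower extremes of the Brownian minimax problem}\label{sec-contact}

For an $\R^k$-valued function $z$ on an interval containing zero, define
\[
\Phi(z):=\inf_{b\in\R^k}\max_i\sup_\sigma\{z_i(\sigma)-b_i\sigma\}.
\]
For $a\in(0,\infty)^k$, consider the stationary process
\[
M(\tau):=\Phi\bigl(\sigma\mapsto W(\tau+\sigma)-W(\tau)-a\sigma^2\bigr),\qquad\tau\in\R .
\]
The expression being minimized is continuous in $(\tau,b)$ and coercive in $b$, locally uniformly in $\tau$. Hence the minima below are attained. The next result is the main step of the paper.

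\begin{proposition}\label{pr-cluster}
There is a continuous function $H(\Sigma,a)\in(0,\infty)$ such that, as $\delta\downarrow0$,
\[
\PP\Bigl(\min_{0\le\tau\le\ell}M(\tau)\le\delta\Bigr)=(1+o(1))\,H(\Sigma,a)\,\ell\,\delta^{\kappa(\Sigma)},
\]
uniformly over compact sets of $(\Sigma,a)$ and over $1\le\ell\le\log^4(1/\delta)$.
\end{proposition}

\begin{proof}
Let $\delta\downarrow0$ along a sequence, let $\ell$ vary with $\delta$, and let the parameters converge. We suppress their dependence on $\delta$. It suffices to show that the probability divided by $\ell\delta^\kappa$ has a limit in $(0,\infty)$ that depends only on the limiting parameters. Uniformity and continuity then follow.

For positive integers $L,T$ and a path $w$, put
\[
Z_{L,T}(w):=\min_{0\le\tau\le L}\ \max_{-T\le s\le L+T}\ \max_i\{w_i(s)-w_i(\tau)\}.
\]
Fix $y\in(0,1)$ that is not an atom of any $Z_{L,T}(W)$ under the limiting $\Sigma$. After renaming $\delta$, we may prove the claim for the level $y\delta$. Call $(\tau,b)$ a \emph{contact} if
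\begin{equation}\label{contact}
W(s)-W(\tau)\le y\delta+b(s-\tau)+a(s-\tau)^2\qquad\text{for all }s\in\R .
\end{equation}
Let $\mathcal E_j^Q$ be the event that there is a contact with $|b|\le Q$ and with $\tau$ in the cell $[j\delta^2,(j+1)\delta^2]$. Let $\bar a$ be an upper bound for $|a|$, and put $\beta:=Q+1+2\bar a$. Then $|b\sigma+a\sigma^2|\le\beta|\sigma|$ whenever $|b|\le Q+1$ and $|\sigma|\le2$.

The two \emph{legs} of an interval $[s_1,s_2]$ are the processes
\[
V_1(\sigma)=W(s_1-\sigma)-W(s_1),\qquad V_2(\sigma)=W(s_2+\sigma)-W(s_2),\qquad\sigma\ge0 .
\]
They are independent Brownian motions, and they are independent of the increments within the interval.

\medskip\noindent\emph{Step 1: pairs of cells.}
Fix $Q<\infty$. Let $\Delta_j$ be $2$ plus the oscillation of $W/\delta$ on the $j$th cell. It has Gaussian tails, uniformly in $\delta$. If $\beta\delta<1$, then on $\mathcal E_j^Q$ both legs of that cell satisfy
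\begin{equation}\label{legs}
V_r(\sigma)<\delta\Delta_j+\beta\sigma,\qquad 0\le\sigma\le1 .
\end{equation}
Lemma \ref{lem-leg} gives $\PP(\mathcal E_0^Q)\le C_Q\delta^{2\lambda}$. For the cells $0$ and $j\ge2$, use the two outward legs up to time $1$ and the two inward legs up to time $\min\{(j-1)\delta^2/2,1\}$. These four pieces and the two cells do not overlap. Conditioning on $\Delta_0,\Delta_j$ and applying Lemma \ref{lem-leg} four times, we obtain
\begin{equation}\label{pairs}
\PP(\mathcal E_0^Q\cap\mathcal E_j^Q)\le C_Q\,\delta^{2\lambda}(j^{-\lambda}+\delta^{2\lambda}).
\end{equation}
For $j=1$ the same inequality follows from the bound on $\PP(\mathcal E_0^Q)$.

\medskip\noindent\emph{Step 2: large slopes.}
Suppose that $Q$ is large and that cell $0$ has a contact with $Q<|b|\le Q+1$. Choose $i$ with $|b_i|>Q$, put $\theta=1/(2\bar a)$, and take $s-\tau=-\operatorname{sign}(b_i)\theta Q$ in \eqref{contact}. This gives $W_i(s)-W_i(\tau)\le1-\theta Q^2/2$. So the oscillation $O$ of $W$ on $[-\theta Q,\theta Q+1]$ is at least $\theta Q^2/4$.

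Split this interval into the cell, the two adjacent intervals of length $Q^{-2}$, and the two remaining intervals. Then $O$ is at most the sum of the five oscillations. Apply Markov's inequality to $\exp(O/\sqrt Q)$, retaining \eqref{legs} on the two adjacent intervals. By Lemma \ref{lem-leg} with $T=Q^{-2}$, each of these two intervals contributes a factor $C(Q\delta\Delta_0)^\lambda$. The two remaining intervals contribute bounded factors. The probability of such a contact is therefore at most
\[
C(Q\delta)^{2\lambda}\exp(-cQ^{3/2}),
\]
with constants independent of $Q$. If $\beta\delta\ge1$, the same bound holds without using \eqref{legs}, because then $Q\delta\ge c$. Summing over $Q,Q+1,\dots$ gives
\begin{equation}\label{slopes}
\PP(\mathcal E_0^\infty\setminus\mathcal E_0^Q)\le\epsilon_Q\,\delta^{2\lambda},
\qquad\text{where }\epsilon_Q\to0\text{ as }Q\to\infty .
\end{equation}

\medskip\noindent\emph{Step 3: a fixed number of cells.}
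We show that, for fixed $L$ and $Q$,
\begin{equation}\label{group}
\delta^{-2\lambda}\,\PP(\mathcal E_0^Q\cup\dots\cup\mathcal E_{L-1}^Q)\to H_{L,Q}\in(0,\infty).
\end{equation}
Fix a positive integer $T$ and $\eta\in(0,1)$. Let $w(s):=W(\delta^2s)/\delta$ on $[-T,L+T]$. Let $\Delta$ be $2$ plus the oscillation of $w$ on $[0,L]$, and put
\[
x_1:=w(0)-w(-T),\qquad x_2:=w(L)-w(L+T).
\]
Let $V_1,V_2$ be the legs of $[-T\delta^2,(L+T)\delta^2]$, and define
\[
J:=\min_{|b|\le Q}\ \max_{r,i}\ \sup_{\sigma\ge\eta}\ \sigma^{-1}\{V_{r,i}(\sigma)-(-1)^rb_i\sigma-a_i\sigma^2\}.
\]
Put $\zeta:=C\delta(\Delta+|x_1|+|x_2|)$, where $C$ is large and may depend on $L,Q,T,\eta$. Let $\mathcal B^+$ and $\mathcal B^-$ be the events defined by the following three conditions, with the upper and lower signs respectively:
\begin{gather*}
Z_{L,T}(w)\le y\pm\zeta,\\
V_r(\sigma)<\delta(x_r\pm\Delta)\pm\beta\sigma\quad(0\le\sigma\le\eta,\ r=1,2),\\
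J\le\pm\zeta .
\end{gather*}

For small $\delta$, the union in \eqref{group} contains $\mathcal B^-$ and is contained in $\mathcal B^+$. To see this, let $0\le\tau\le L\delta^2$ and $|b|\le Q$. For $s$ in $[-T\delta^2,(L+T)\delta^2]$, the last two terms of \eqref{contact} are $O(\delta^2)$. If $s$ corresponds to time $\sigma$ on leg $r$, then
\[
|W(s)-W(\tau)-V_r(\sigma)+\delta x_r|\le\delta(\Delta-2),
\qquad 0\le|s-\tau|-\sigma\le(L+T)\delta^2 .
\]
So \eqref{contact} implies the three upper conditions. Conversely, on $\mathcal B^-$ choose $\tau$ from the first condition and $b$ from the third. The second condition gives \eqref{contact} in the intermediate range for any such choice.

We now compute $\PP(\mathcal B^\pm)$, first conditionally on $w$. Consider the density of $\eta^{-1/2}V_r(\eta)$ on the event that $V_r(\sigma)<\delta x\pm\beta\sigma$ for $\sigma\le\eta$. By scaling, the Cameron--Martin formula and Lemma \ref{lem-cone}, this density divided by $\delta^\lambda$ is at most $C_\eta|x|^\lambda e^{-c|v|^2}$. It converges almost everywhere to $\eta^{-\lambda/2}u(x)\phi_\eta^\pm(v)$, where
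\[
\phi_\eta^\pm(v):=\phi(v\mp\beta\sqrt\eta)
\exp\bigl(\mp\beta\sqrt\eta\,\one^\top\Sigma^{-1}v+\tfrac12\beta^2\eta\,\one^\top\Sigma^{-1}\one\bigr).
\]

Represent $w$, and the increments of $V_1,V_2$ after time $\eta$, as $\Sigma^{1/2}$ times fixed standard Brownian motions. Then $Z_{L,T}(w)$, $x_r$, $\Delta$ and $J$ are continuous in $(\Sigma,a)$. The suprema in $J$ are attained, so $J$ increases strictly when the same positive constant is added to all coordinates of $V_1(\eta)$ and $V_2(\eta)$. By Fubini's theorem, $J$ has no conditional atom at zero for Lebesgue-almost all values of this pair. Dominated convergence now gives $\delta^{-2\lambda}\PP(\mathcal B^\pm)\to D_T^\pm C_\eta^\pm$, where, under the limiting parameters,
\begin{align*}
D_T^\pm&:=\E\bigl[u(x_1\pm\Delta)\,u(x_2\pm\Delta);\ Z_{L,T}(w)\le y\bigr],\\
C_\eta^\pm&:=\iint\phi_\eta^\pm(v_1)\phi_\eta^\pm(v_2)\,
\eta^{-\lambda}\,\PP\bigl(J\le0\mid V_r(\eta)=\sqrt\eta\,v_r,\ r=1,2\bigr)\,dv_1\,dv_2 .
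\end{align*}

It remains to close the gap between the two bounds. If $J\le0$, then
\[
V_r(\eta+\sigma)-V_r(\eta)\le\sqrt\eta\,|v_r|+\beta\eta+\beta\sigma,\qquad0\le\sigma\le1 .
\]
By Lemma \ref{lem-leg}, $\eta^{-\lambda}$ times the conditional probability is at most $C(1+|v_1|)^\lambda(1+|v_2|)^\lambda$. As $\eta\downarrow0$, both $\phi_\eta^+$ and $\phi_\eta^-$ converge to $\phi$ under a common Gaussian bound. Hence $C_\eta^\pm$ stays bounded and $C_\eta^+-C_\eta^-\to0$.

If $Z_{L,T}(w)\le y$, then both legs of $[0,L]$ for the path $w$ stay below $\Delta$ up to time $T$. Call these two events $\mathcal L_1,\mathcal L_2$. The homogeneity of $u$ and Lemma \ref{lem-leg} give
\[
\E[u(x_r\pm\Delta);\mathcal L_r\mid\Delta]\le C\Delta^{2\lambda}
\]
and
\begin{multline*}
\E\bigl[|u(x_r+\Delta)-u(x_r-\Delta)|;\mathcal L_r\mid\Delta\bigr]\\
\le C\Delta^\lambda\sup_xe^{-|x|}\bigl|u(x+\Delta/\sqrt T)-u(x-\Delta/\sqrt T)\bigr| .
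\end{multline*}
The right side tends to zero as $T\to\infty$. The two legs and $\Delta$ are independent, so $D_T^\pm$ stays bounded and $D_T^+-D_T^-\to0$. Thus the limit in \eqref{group} exists and is finite.

Finally, $D_5^->0$, because the integrand is positive on a neighborhood of the path $w(s)=-\operatorname{dist}(s,[0,L])\one$. Also $C_\eta^->0$, as is seen by taking $b=0$ and $v_1,v_2$ sufficiently negative. This proves \eqref{group}.

\medskip\noindent\emph{Step 4: summation.}
The interval $[0,\ell]$ consists of $\ell\delta^{-2}+O(1)$ cells, and $\ell\delta^{-2}\delta^{2\lambda}=\ell\delta^\kappa\to0$. Let $P^Q$ be the probability of a contact with $\tau\in[0,\ell]$ and $|b|\le Q$. Divide the cells into groups of $L$. Among the pairs of cells at distance $j$, asymptotically at most a fraction $\min\{1,j/L\}$ lie in different groups. The Bonferroni inequalities, \eqref{pairs} and \eqref{group} give
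\[
\frac{H_{L,Q}}L-C_Q\sum_{j\ge1}\min\{1,j/L\}j^{-\lambda}
\le\liminf\frac{P^Q}{\ell\delta^\kappa}\le\limsup\frac{P^Q}{\ell\delta^\kappa}\le\frac{H_{L,Q}}L .
\]
Since $\lambda>1$, the series tends to zero as $L\to\infty$. So $P^Q/(\ell\delta^\kappa)$ has a finite limit $H_Q$.

Consider the number of cells in $[0,\ell]$ for which $\mathcal E_j^Q$ occurs. Its mean is at least $c\ell\delta^\kappa$ by \eqref{group}, and its second moment is at most $C\ell\delta^\kappa$ by \eqref{pairs}. The Cauchy--Schwarz inequality gives $H_Q>0$. By \eqref{slopes}, all limit points of $P^\infty/(\ell\delta^\kappa)$ lie in $[H_Q,H_Q+\epsilon_Q]$. Letting $Q\to\infty$ completes the proof.
\end{proof}

\subsection{Approximation of the sample minimax problem}\label{sec-approx}

Let $U_{(1)}<\dots<U_{(N)}$ be the ordered covariates. Let $S_j$ and $E_j$ be the sums of the $Y$'s and of the $\varepsilon$'s that belong to the $j$ smallest covariates. Then $E$ is a random walk independent of the order statistics. Interpolate $S$ linearly, and put
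\[
n:=N^{2/3},\qquad R:=\log^2N,\qquad
z_j(\sigma):=N^{-1/3}\{S_{j+n\sigma}-S_j-n\sigma\,m(U_{(j)})\}.
\]
If $U_{(j)}\le t<U_{(j+1)}$ and $b=m(U_{(j)})+N^{-1/3}b'$, then
\begin{equation}\label{regret}
N^{2/3}\sup_\xi\hat f_N((t,b),\xi)=\max_i\sup_\sigma\{z_{j,i}(\sigma)-b_i'\sigma\}.
\end{equation}
A minimizing $b_i$ is given by a slope at $j$ of the least concave majorant of the $i$th coordinate of $S$. Such slopes lie in $[-K,K]$. Therefore
\[
G_N(t):=N^{2/3}\min_{|b|\le K}\sup_\xi\hat f_N((t,b),\xi)=\Phi(z_j),
\qquad
\hat\vv_N=N^{-2/3}\min_{t\in\T}G_N(t).
\]
Define the continuous positive functions
\[
a(t):=-\frac{m'(t)}{2g(t)},\qquad h(t):=g(t)\,H(\Sigma(t),a(t)).
\]

We need some elementary bounds. By Bernstein's inequality for exponential spacings and by Hoeffding's inequality, with probability tending to one we have, for all $j$ and $l$,
\begin{equation}\label{good}
\Bigl|N\int_{U_{(j)}}^{U_{(l)}}g-(l-j)\Bigr|\le|l-j|^{1/2}\log^2N,
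\qquad |E_l-E_j|\le|l-j|^{1/2}\log N .
\end{equation}
Write
\begin{equation}\label{decomp}
S_l-S_j-(l-j)m(U_{(j)})=A(U_{(j)})(E_l-E_j)+r_{jl}-d_{jl},
\end{equation}
where $-d_{jl}$ collects the terms involving $m$, and $r_{jl}$ is due to the variation of $A$. Monotonicity of $m$ gives $d_{jl}\ge0$. Under \eqref{good}, summation by parts and the mean value theorem give, uniformly in $j$ and $l$,
\begin{align}
|r_{jl}|&\le C|U_{(l)}-U_{(j)}|\,|l-j|^{1/2}\log N,\label{rem}\\
d_{jl}&\ge c(l-j)^2/N &&\text{if }|l-j|\ge\log^5N,\label{drift1}\\
d_{jl}&=(a(U_{(j)})+o(1))(l-j)^2/N+O(\log^5N)&&\text{if }|l-j|\le2nR.\label{drift2}
\end{align}
Let $\Phi_R(z)$ denote $\Phi$ applied to the restriction of $z$ to $[-R,R]$.

\begin{lemma}\label{lem-local}
Suppose that $z(0)=0$, that $|z(\pm\log N)|\le C\log^2N$, and that $z(\sigma)\le-c\sigma^2$ for $|\sigma|\ge R$. Let $N$ be large, depending only on $c$ and $C$. Then every $b$ with $z(\sigma)-b\sigma\le1$ on $[-R,R]$ satisfies $|b|\le(C+1)\log N$, and $z(\sigma)-b\sigma<0$ for $|\sigma|\ge R$. In particular, $\min\{\Phi(z),1\}=\min\{\Phi_R(z),1\}$.
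\end{lemma}

\begin{proof}
Take $\sigma=\pm\log N$ to bound $b$. Then use $cR>(C+1)\log N$.
\end{proof}

By \eqref{decomp}--\eqref{drift2}, under \eqref{good} the lemma applies to every $z_j$ with $U_{(j)}$ in a small neighborhood of $\T$. By Gaussian tail bounds, it also applies to the functions that define $M(\tau)$, simultaneously for $0\le\tau\le N^{1/3}$, outside an event of probability $O(e^{-c\log^2N})$.

\begin{proposition}\label{pr-poisson}
Fix $\iota>0$ and a positive integer $d$. For each $N$, let $I_{N1},\dots,I_{Nd}$ be disjoint subintervals of $\T$, and let $\delta_{Nr}\in[N^{-1/3+\iota},N^{-\iota}]$. Suppose that
\[
N^{1/3}\int_{I_{Nr}}h(t)\,\delta_{Nr}^{\kappa(t)}\,dt\to\Lambda_r<\infty,\qquad r=1,\dots,d .
\]
Then $\PP\bigl(\min_{I_{Nr}}G_N>\delta_{Nr}\text{ for all }r\bigr)\to\exp(-\Lambda_1-\dots-\Lambda_d)$.
\end{proposition}

\begin{proof}
We use the strong approximation of \citet{einmahl}. A random walk with bounded, centered increments of identity covariance can be coupled with a standard Brownian motion $\tilde B$ so that $\max_{j\le N}|E_j-\tilde B(j)|=o_p(N^{\iota/4})$. We construct this pair independently of the order statistics, and set $B(\tau):=N^{-1/3}\tilde B(n\tau)$. Condition on order statistics that satisfy \eqref{good}. The estimates below are uniform over them.

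Put $\ell:=\log^3N$, and divide the $\tau$-axis into blocks $[\nu\ell,(\nu+1)\ell]$. Let $t_\nu:=U_{(\lfloor n\nu\ell\rfloor)}$. We consider only blocks for which $t_\nu$ is in a small neighborhood of $\T$. By \eqref{good},
\[
t_{\nu+1}-t_\nu=(1+o(1))\,\ell N^{-1/3}/g(t_\nu).
\]
Put $e_N:=N^{-1/3+\iota/2}$. Combine the coupling, the modulus of continuity of $B$, and \eqref{decomp}--\eqref{drift2}. There are constants $\zeta_N\to0$ such that, with probability tending to one,
\[
\bigl|z_{\lfloor n\tau\rfloor}(\sigma)-A(t_\nu)\{B(\tau+\sigma)-B(\tau)\}+a(t_\nu)\sigma^2\bigr|\le\zeta_N\sigma^2+e_N
\]
for all these blocks, all $\tau$ in block $\nu$, and all $|\sigma|\le R$.

Define $M_\nu^\pm$ like $M$, but with $\Phi_R$ in place of $\Phi$, with $W=A(t_\nu)B$, and with $a=a(t_\nu)\mp\zeta_N$. Since $\Phi_R$ is monotone and commutes with adding constants,
\begin{equation}\label{sandwich}
M_\nu^-(\tau)-e_N\le\Phi_R(z_{\lfloor n\tau\rfloor})\le M_\nu^+(\tau)+e_N .
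\end{equation}
Let $\delta$ be one of the $\delta_{Nr}$, so that $e_N=o(\delta)$. By Lemma \ref{lem-local} and Proposition \ref{pr-cluster}, the probability that $M_\nu^\pm\le\delta\mp e_N$ somewhere in block $\nu$ is
\[
(1+o(1))\,H(\Sigma(t_\nu),a(t_\nu))\,\ell\,\delta^{\kappa(t_\nu)}
=(1+o(1))\,N^{1/3}\int_{t_\nu}^{t_{\nu+1}}h(t)\,\delta^{\kappa(t)}\,dt .
\]
The equality uses that $\kappa$ is Lipschitz and that $(t_{\nu+1}-t_\nu)\log N\to0$.

These probabilities tend to zero uniformly. We may therefore discard the boundedly many blocks at the endpoints of the intervals $I_{Nr}$. Next remove a piece of length $R$ from both ends of each remaining block. By Proposition \ref{pr-cluster}, the removed pieces have total probability $O(R/\ell)\to0$ of containing a value below the relevant level. The events for the shortened blocks depend on disjoint increments of $B$, so they are independent. Their probabilities sum to $\sum_r\Lambda_r+o(1)$. For either sign, the probability that none occurs thus tends to $\exp(-\sum_r\Lambda_r)$. The claim follows from \eqref{sandwich} and Lemma \ref{lem-local}.
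\end{proof}

\subsection{Asymptotics}\label{sec-asym}

Put $\kappa_0:=\min_{t\in\T}\kappa(t)$. Define $\delta_N>0$ and $v_N$ by
\begin{equation}\label{norming}
N^{1/3}\int_\T h(t)\,\delta_N^{\kappa(t)}\,dt=1,\qquad v_N:=N^{-2/3}\delta_N .
\end{equation}
Since $h$ is positive and $\kappa$ is continuous,
\[
v_N=N^{-\frac23-\frac1{3\kappa_0}+o(1)} .
\]
If $\kappa$ is constant, then $v_N$ is exactly a constant multiple of $N^{-2/3-1/(3\kappa_0)}$. Let $\Pi_N$ be the probability measure on $\T$ with density $N^{1/3}h(t)\delta_N^{\kappa(t)}$.

\begin{theorem}\label{th-value}
Let Assumption {\rm\ref{ass}} hold.
\begin{enumerate}
\item[\rm(i)] If $\kappa_0>1$, then $\PP(\hat\vv_N-\vv^*>yv_N)\to\exp(-y^{\kappa_0})$ for every $y>0$.
\item[\rm(ii)] Suppose that $\kappa(t_0)<1$ at an interior point $t_0$ of $\T$, and that both events $\{A(t_0)\varepsilon>0\}$ and $\{A(t_0)\varepsilon<0\}$ have positive probability. Then $\PP(\hat\vv_N=\vv^*)\to1$.
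\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each $\epsilon>0$ we have $\Pi_N\{t:\kappa(t)>\kappa_0+\epsilon\}\to0$. Hence, uniformly over intervals $I\subset\T$,
\begin{equation}\label{regvar}
N^{1/3}\int_Ih(t)(y\delta_N)^{\kappa(t)}\,dt=y^{\kappa_0}\Pi_N(I)+o(1).
\end{equation}
Since $\kappa_0>1$, the level $y\delta_N=N^{-1/(3\kappa_0)+o(1)}$ is in the range of Proposition \ref{pr-poisson}. Apply that proposition with the single interval $\T$.

(ii) Let $\mathcal C$ be the preimage of $(0,\infty)^k$ under the matrix $(I_k-\epsilon\one\one^\top)A(t_0)$. For small $\epsilon>0$, this open convex cone has exponent $\lambda'<3/2$, and each of $\varepsilon$ and $-\varepsilon$ falls in it with positive probability. The inverse of $I_k-\epsilon\one\one^\top$ has positive entries. Hence $A(t)x\ge c|x|$ for all $x\in\mathcal C$ and all $t$ in a neighborhood $I\subset\T$ of $t_0$. Choose $x_0\in\mathcal C$ so small that each of $\varepsilon$ and $-\varepsilon$ falls in $2x_0+\mathcal C$ with positive probability.

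Put $n_1:=\lceil nR\rceil$. Call the index $j$ \emph{good} if $E_j-E_l\in x_0+\mathcal C$ whenever $0<|l-j|\le n_1$. We use the following case of \citet[Theorem 1]{DW}. Suppose that a walk has bounded, centered increments of identity covariance, which fall with positive probability in an open convex cone of exponent $\lambda'$. Started at a fixed point of the cone, the walk stays in it for $n_1$ steps with probability asymptotic to a positive multiple of $n_1^{-\lambda'/2}$. Applying this on each side of $j$, after a first step into $2x_0+\mathcal C$, shows that $j$ is good with probability at least $cn_1^{-\lambda'}$.

Two distinct indices within distance $n_1$ cannot both be good, because $\mathcal C\cap(-\mathcal C)=\emptyset$. A group of $n_1$ consecutive indices therefore contains a good one with probability at least $cn_1^{1-\lambda'}$. We can choose $cN/n_1$ nonrandom groups, separated by more than $2n_1$, all of whose indices have $U_{(j)}\in I$ with probability tending to one. The events for different groups are independent, and $Nn_1^{-\lambda'}\to\infty$. So with probability tending to one there is a good $j$ with $U_{(j)}\in I$.

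For this $j$ and $0<|l-j|\le n_1$, the first term on the right of \eqref{decomp} is at most $-c|x_0|$. Under \eqref{good}, the bounds \eqref{rem} and \eqref{drift1} give $r_{jl}=o(1)$ when $|l-j|<\log^5N$, and $r_{jl}\le d_{jl}$ otherwise. Thus $z_j(\sigma)<0$ for $0<|\sigma|\le R$. The same holds for $|\sigma|>R$ by Lemma \ref{lem-local}. Hence $G_N(U_{(j)})=0$.
\end{proof}

For $k=2$ and a constant correlation $\rho$, formula \eqref{kappa2} shows that $\kappa>1$ exactly when $\rho<1/2$, and that
\[
\frac23+\frac1{3\kappa}=\frac12+\frac{\pi}{6\arccos\rho}.
\]
This proves \eqref{headline}. The exponent increases from $2/3$ to $1$ as $\rho$ runs from $-1$ to $1/2$, and it equals $5/6$ at $\rho=0$.

\begin{remark}
The decreasing least squares fit of $Y_i$ on $U$ jumps exactly at the vertices of the least concave majorant of the $i$th coordinate of $S$. A common vertex of the $k$ majorants gives $G_N=0$, and the proof of part (ii) produces such a vertex. Consider two monotone regressions on the same covariate that satisfy Assumption \ref{ass} with constant error correlation $\rho$. With probability tending to one, their fits have no common jump in $\T$ if $\rho<1/2$. Under the support condition of part (ii), they have one if $\rho>1/2$.
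\end{remark}

\section{Asymptotics of optimal solutions}\label{sec-sol}

For positive constants $v_N$, we call an estimator $\hat\gamma_N=(\hat t_N,\hat b_N)\in\Gamma$ an \emph{$o_p(v_N)$-solution} if
\[
\sup_\xi\hat f_N(\hat\gamma_N,\xi)\le\hat\vv_N+o_p(v_N).
\]
This includes every measurable choice of an exact solution.

The costs are easy to handle. Suppose that the sample regret at $\hat\gamma_N$ is $o_p(N^{-2/3})$, as it will be in each case below. Then \eqref{regret} and Lemma \ref{lem-local} give
\begin{equation}\label{bhat}
\hat b_N=m(\hat t_N)+O_p(N^{-1/3}\log N).
\end{equation}
It remains to describe the threshold.

\subsection{A curve of population solutions}

\begin{theorem}\label{th-curve}
Let Assumption {\rm\ref{ass}} hold with $\kappa_0>1$, and define $v_N$ by \eqref{norming}. Every $o_p(v_N)$-solution satisfies \eqref{bhat} and
\[
\sup_t\bigl|\PP(\hat t_N\le t)-\Pi_N((-\infty,t])\bigr|\to0 .
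\]
In particular, the following hold.
\begin{enumerate}
\item[\rm(i)] If $\kappa$ is constant, then $\hat t_N$ converges in distribution to the law on $\T$ with density proportional to $h$.
\item[\rm(ii)] Suppose that $\kappa$ has a unique minimizer $t_0$ on $\T$, that $t_0$ is an interior point, and that $\kappa''(t_0)$ exists and is positive. Then
\[
\sqrt{\log N}\,(\hat t_N-t_0)\dst\mathcal N\bigl(0,\,3\kappa_0/\kappa''(t_0)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence $t_N$, and pass to a subsequence along which $\Pi_N((-\infty,t_N])\to\theta$. Consider the minima of $G_N/\delta_N$ to the left and to the right of $t_N$. By Proposition \ref{pr-poisson} and \eqref{regvar}, they converge jointly to independent variables with survival functions $\exp(-\theta y^{\kappa_0})$ and $\exp(-(1-\theta)y^{\kappa_0})$. One of them is infinite if $\theta\in\{0,1\}$. The two limits are almost surely different, and the first is the smaller with probability $\theta$. Hence $\PP(\hat t_N\le t_N)\to\theta$, which proves the uniform approximation.

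Part (i) is immediate. In part (ii), the density of $\Pi_N$ is proportional to
\[
h(t)\exp\{-(\kappa(t)-\kappa_0)\log(1/\delta_N)\},
\]
and $\log(1/\delta_N)\sim(\log N)/(3\kappa_0)$. Laplace's method gives the normal limit.
\end{proof}

With two outcomes, part (ii) says that the sample problem selects the population solution at which the errors have the largest correlation. The population criterion contains no information about this point.

\subsection{A unique population solution}

Fix an interior point $t^*$ of $\T$ and a number $p>2$, and replace the integrand by
\begin{equation}\label{pen}
F(X,\gamma,\xi)+|t-t^*|^p .
\end{equation}
The population value is still zero, and the only population solution is $\gamma^*=(t^*,m(t^*))$. In this subsection, $\hat f_N$ and $\hat\vv_N$ refer to \eqref{pen}, with $\hat\vv_N$ understood as an infimum. The function $G_N$ is unchanged.

\begin{theorem}\label{th-point}
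Let Assumption {\rm\ref{ass}} hold and put $\kappa:=\kappa(t^*)$. Suppose that $p>2$ and $\kappa>1-3/p$, and let
\[
\alpha:=\frac{1+2\kappa}{3(1+p\kappa)} .
\]
Then every $o_p(N^{-p\alpha})$-solution satisfies
\[
\bigl(N^\alpha(\hat\gamma_N-\gamma^*),\ N^{p\alpha}(\hat\vv_N-\vv^*)\bigr)
\dst\bigl(\varsigma\,(\mathsf B\mathsf S)^{1/p}\,(1,m'(t^*)),\ \mathsf S\bigr).
\]
Here $\varsigma$, $\mathsf B$ and $\mathsf S$ are independent, $\varsigma$ is a symmetric random sign, $\mathsf B$ has the $\mathrm{Beta}(1/p,\kappa)$ distribution, and
\[
\PP(\mathsf S>s)=\exp\Bigl(-s^{\kappa+1/p}\,h(t^*)\int_{-1}^1(1-|x|^p)^\kappa\,dx\Bigr),\qquad s\ge0 .
\]
\end{theorem}

\begin{proof}
The conditions on $p$ and $\kappa$ give $\alpha<1/3$ and $2/3<p\alpha<1$. Put $\delta:=N^{2/3-p\alpha}$. Fixed multiples of $\delta$ are then in the range of Proposition \ref{pr-poisson}, and $N^{1/3-\alpha}\delta^\kappa=1$. Write $t=t^*+N^{-\alpha}x$. After minimization over $b$ and multiplication by $N^{p\alpha}$, the sample objective becomes
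\[
\Psi_N(x):=|x|^p+G_N(t^*+N^{-\alpha}x)/\delta .
\]

Since $\kappa(\cdot)$ is Lipschitz, for every bounded interval $I$ and every $y>0$ we have
\[
N^{1/3}\int_{t^*+N^{-\alpha}I}h(t)(y\delta)^{\kappa(t)}\,dt\to h(t^*)\,|I|\,y^\kappa .
\]
Let $\{(x_\nu,y_\nu)\}$ be a Poisson process on $\R\times(0,\infty)$ with intensity $h(t^*)\kappa y^{\kappa-1}dx\,dy$. By Proposition \ref{pr-poisson}, the minima of the second term of $\Psi_N$ over finitely many disjoint bounded intervals $I$ converge jointly to the variables $\min\{y_\nu:x_\nu\in I\}$.

Approximate $|x|^p$ uniformly by step functions on bounded sets, and use $\Psi_N(x)\ge|x|^p$ to discard large $x$. For each $x_0$, this gives
\[
\Bigl(\inf_{x\le x_0}\Psi_N,\ \inf_{x>x_0}\Psi_N\Bigr)\dst
\Bigl(\min_{x_\nu\le x_0}(|x_\nu|^p+y_\nu),\ \min_{x_\nu>x_0}(|x_\nu|^p+y_\nu)\Bigr).
\]
The two limits are independent and have continuous laws, so they are almost surely different. It follows that $(N^\alpha(\hat t_N-t^*),N^{p\alpha}\hat\vv_N)$ converges to the location $\mathsf X$ and the value $\mathsf S$ of $\min_\nu(|x_\nu|^p+y_\nu)$.

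The region $\{|x|^p+y\le s\}$ has intensity measure $h(t^*)\int(s-|x|^p)_+^\kappa\,dx$, which gives the law of $\mathsf S$. The joint density of $(\mathsf X,\mathsf S)$ is
\[
h(t^*)\,\kappa\,(s-|x|^p)^{\kappa-1}\,\PP(\mathsf S>s),\qquad |x|^p<s .
\]
A change of variables shows that $\varsigma:=\operatorname{sign}\mathsf X$, $\mathsf B:=|\mathsf X|^p/\mathsf S$ and $\mathsf S$ are independent and have the stated laws. Since $\alpha<1/3$, \eqref{bhat} gives the limit of $\hat b_N$.
\end{proof}

\subsection{Lipschitz integrands}

The integrand \eqref{F} is discontinuous, whereas \citet[Assumption 2.1]{MS} require Lipschitz continuity in $(\gamma,\xi)$. One more inner variable removes the discontinuity and preserves the limit laws.

Let $\operatorname{pen}(t)$ be either $0$ or $|t-t^*|^p$. Put $\bar g:=\max g$ and fix $0<z_0\le1/(24K\bar g)$. For $z\in[0,z_0]$, let $\chi_z(x):=(x+z^2)_+-x_+$. Define
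\begin{equation}\label{Flip}
F^\circ(X,\gamma,(s,i,z)):=(Y_i-b_i)\{\chi_z(s-U)-\chi_z(t-U)\}+z^2\operatorname{pen}(t)-\tfrac23z^3 ,
\end{equation}
with inner parameter set $\Xi\times[0,z_0]$. This function is continuous, and it is Lipschitz in the parameters uniformly over the support of $X$. It is piecewise polynomial if the penalty is zero or $p$ is an integer. Denote the sample value by $\hat\vv_N^\circ$, and let $\hat\gamma_N^\circ$ be any measurable exact solution.

\begin{theorem}\label{th-lip}
Under Assumption {\rm\ref{ass}}, the population problem for $F^\circ$ has value zero and the same solution set as the problem for $F+\operatorname{pen}$. Under their respective hypotheses, Theorems {\rm\ref{th-value}(i)}, {\rm\ref{th-curve}} and {\rm\ref{th-point}} remain true with $\hat\gamma_N^\circ$ in place of $\hat\gamma_N$ and $(3\hat\vv_N^\circ)^{1/3}$ in place of $\hat\vv_N$.
\end{theorem}

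\begin{proof}
Let $\hat\varphi_N(\gamma)$ and $\hat\varphi_N^\circ(\gamma)$ be the inner sample maxima for $F+\operatorname{pen}$ and for $F^\circ$. We have
\[
|\chi_z(x)-z^21\{x\ge0\}|\le z^21\{-z^2<x<0\}.
\]
Under \eqref{good}, an interval of length $z^2$ contains at most $2N\bar gz^2+C\log^4N$ covariates. The sample average of $F^\circ$ therefore differs from that of $z^2(F+\operatorname{pen})-\frac23z^3$ by at most $z^2(8K\bar gz^2+e_N')$, where $e_N':=CN^{-1}\log^4N$. Put
\[
\omega_\pm(y):=\max_{0\le z\le z_0}\{z^2y-\tfrac23z^3\pm8K\bar gz^4\}.
\]
Then
\begin{equation}\label{omega}
\omega_-(\hat\varphi_N(\gamma)-e_N')\le\hat\varphi_N^\circ(\gamma)\le\omega_+(\hat\varphi_N(\gamma)+e_N')
\qquad\text{for all }\gamma\in\Gamma .
\end{equation}

By the choice of $z_0$, the expression defining $\omega_\pm$ is at most $z^2(y-z/3)$. So the functions $\omega_\pm$ vanish for $y\le0$. They are continuous and nondecreasing, they are positive for $y>0$, and $\omega_\pm(y)\sim y^3/3$ as $y\downarrow0$. The population version of \eqref{omega} holds with $e_N'=0$, and this proves the first assertion.

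Let $v_N$ be the normalization of $\hat\vv_N$ in the relevant theorem. In each case $v_N\to0$, $e_N'=o(v_N)$ and $\hat\vv_N=O_p(v_N)$. Taking infima in \eqref{omega} gives
\[
(3\hat\vv_N^\circ)^{1/3}=\hat\vv_N+o_p(v_N).
\]
The left inequality at $\hat\gamma_N^\circ$ then gives $\hat\varphi_N(\hat\gamma_N^\circ)\le\hat\vv_N+o_p(v_N)$. Thus $\hat\gamma_N^\circ$ is an $o_p(v_N)$-solution of the original problem, and the earlier theorems apply.
\end{proof}

We end with a concrete family. Let $k=2$, $\T=[1/4,3/4]$, $t^*=1/2$, $K=2$ and $z_0=1/48$. Under $P_\rho$, $-1<\rho<1$, let $U$ be uniform on $[0,1]$ and let $Y_i=-U+e_i$. The pair $(e_1,e_2)$ is independent of $U$ and takes the values in $\{-1,1\}^2$ with probabilities $(1+\rho e_1e_2)/4$. Assumption \ref{ass} holds, with error correlation $\rho$.

\begin{corollary}\label{cor}
For an integer $p\ge3$, consider the Lipschitz, piecewise polynomial integrand \eqref{Flip} with $\operatorname{pen}(t)=|t-t^*|^p$. Its population criterion under $P_\rho$ does not depend on $\rho$, and the population solution $\gamma^*$ is unique.
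\begin{enumerate}
\item[\rm(i)] Let $p=3$, and define $\alpha(\rho)$ by \eqref{headline2}. For every $\rho\in(-1,1)$, the sequence $N^{\alpha(\rho)}(\hat\gamma_N^\circ-\gamma^*)$ has a limit law without atoms. The exponent increases strictly from $2/9$ to $1/3$, and it is transcendental for every rational $\rho\notin\{0,\pm1/2\}$.
\item[\rm(ii)] For every real $\alpha\in(0,1/3)$ there are $p$ and $\rho$ such that $N^\alpha(\hat\gamma_N^\circ-\gamma^*)$ has a limit law without atoms.
\end{enumerate}
\end{corollary}

\begin{proof}
The integrand is affine in $Y$, so its mean does not depend on $\rho$. For $p=3$, the condition $\kappa>1-3/p$ always holds. Substituting \eqref{kappa2} in Theorems \ref{th-point} and \ref{th-lip} gives the exponent $\alpha(\rho)$ and the limit law.

If $\rho$ is rational and $\rho\notin\{0,\pm1/2\}$, then $\theta:=(\arccos\rho)/\pi$ is irrational. Also $(-1)^\theta=\rho+\mathrm i\sqrt{1-\rho^2}$ is algebraic, so $\theta$ is transcendental by the Gelfond--Schneider theorem; see \citet[Chapters 3 and 10]{niven} for both facts. Hence $\alpha(\rho)=(1+3\theta)/(3+15\theta)$ is transcendental.

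For (ii), note that $\kappa$ takes every positive value as $\rho$ varies. As $\kappa$ ranges over $(1-3/p,\infty)$, the exponent in Theorem \ref{th-point} ranges over $(2/(3p),1/p)$. These intervals, for $p=3,4,\dots$, cover $(0,1/3)$.
\end{proof}

\begin{remark}
We have $dP_\rho/dP_0=1+\rho e_1e_2$. The norms of $L^2(P_\rho)$ are therefore equivalent for all $\rho$, and covering and bracketing numbers agree up to a constant change of radius. In addition, the sample criterion for each single outcome has the same law for all $\rho$. A rate bound based only on these quantities and on the population criterion cannot be sharp for two different values of $\rho$ in Corollary \ref{cor}(i).
\end{remark}

\section{Conclusion}

We have obtained rates and limit laws for the optimal value and the optimal solutions in a class of nonsmooth minimax problems. The outer player finds exceptional points of the sampling noise at which the inner player has unusually little to gain. The rates are set by the frequency of these points, which depends on a cone exponent. For inference, this means that the normalization of a minimax estimator can depend on a noise correlation, even when the integrand is Lipschitz and piecewise polynomial and the population solution is unique.

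Our results concern scalar thresholds, and the constant $H$ is characterized only as a limit. We have not treated the critical case $\kappa_0=1$ of Theorem \ref{th-value} or the range $\kappa\le1-3/p$ of Theorem \ref{th-point}. There the relevant regret is of order $1/N$ or smaller, and the Brownian approximation is no longer accurate enough.

\end{document}
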